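# Asymmetric Copulas That Escape the Bernstein Cramér–von Mises Test of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of the symmetry statistics of Lyu and Belalia compares the empirical Bernstein copula of order $m$ with its transpose, but only at the $n$ observed rank pairs. We ask which asymmetries it can miss. Without smoothing, the multiplier test has limiting power zero against a copula of maximal asymmetry. For orders $m\to\infty$ with $m\le n$, the smoothed test is consistent against all asymmetric copulas whose conditional atoms lie on countably many almost everywhere differentiable graphs if and only if $m=o(n)$. The restriction on the atoms cannot be dropped: a multiscale construction gives a copula that escapes the test for some diverging sequence $m=o(n)$. Moreover, for no order between a power of $n$ and $n$ is the test uniformly consistent, even over copulas with polynomial densities.

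## 1 Introduction

Symmetry is among the first properties to check when choosing a copula model. Genest et al. (2012) based tests on the empirical copula, Harder and Stadtmüller (2017) treated higher dimensions, Beare and Seo (2020) obtained critical values by randomization, and Baringhaus and Grübel (2026) used pattern frequencies. Smoothed tests were studied by Kiriliouk et al. (2021) and Lyu and Belalia (2022).

For a bivariate copula $C$, write $C^\top(u,v)=C(v,u)$ and $D_C=C-C^\top$. The hypotheses are
$$\mathscr H_0:D_C=0\qquad\text{versus}\qquad\mathscr H_1:D_C\ne0 .$$
Two usual measures of asymmetry are
$$T_C=\|D_C\|_\infty,\qquad S_C=\int D_C^2\,dC .$$
One always has $T_C\le1/3$ (Klement and Mesiar, 2006; Nelsen, 2007).

The statistic $S_{n,m}$ of Lyu and Belalia estimates $S_C$ in an unusual way: its integrand is smoothed, but its integrating measure is not. Their Theorem 3 derives consistency from $S_{n,m}\to S_C$, for copulas with continuous partial derivatives. This step needs $S_C>0$. However, $S_C$ only looks at the support of $C$, and $S_{n,m}$ only looks at a neighbourhood of the data of radius about $m^{-1/2}$. Can an asymmetry stay out of sight, and does the smoothing help?

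The closest precedent concerns independence. Hoeffding (1948) showed that $\int(C-uv)^2\,dC$ characterizes independence among distributions with continuous densities, and Yanagimoto (1970) showed that it fails to do so in general. For Bernstein smoothing, Segers et al. (2017) and Lyu and Belalia (2022) give conditions under which the limit of the empirical copula process is unchanged. In the present problem the smoothing bias decides whether the test is consistent. We prove four results.

1. The unsmoothed test has limiting power zero against a copula with $T_C=1/3$.
2. If the conditional atoms of an asymmetric copula lie on countably many almost everywhere differentiable graphs, the smoothed test detects it whenever $m\to\infty$ and $m=o(n)$.
3. Without that condition, the preceding statement is false.
4. For every order between a power of $n$ and $n$, there is a sequence of smooth copulas, with asymmetry bounded away from zero, against which the limiting power exceeds the level by as little as we wish.

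The last two are the main results. The third repeatedly splits the singular mass into many light pieces. The fourth cancels the Bernstein bias to arbitrary order.

Section 2 describes the tests and treats the unsmoothed one. Section 3 gives the results for the Bernstein test, and Section 4 contains final remarks. All proofs are in the Appendix.

## 2 The tests and their population versions

### 2.1 Description of the test statistics

Consider a random sample with continuous margins and copula $C$. Let $(U_i,V_i)$ be its probability integral transforms, $(\widehat U_i,\widehat V_i)$ the ranks divided by $n$, and $\widehat C_n$ the empirical distribution function of the latter. With $P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$, put
$$B_mf(u,v)=\sum_{k,l=0}^m f(k/m,l/m)P_{m,k}(u)P_{m,l}(v),\qquad \widehat C_{n,m}=B_m\widehat C_n .$$
The statistic and its population version are
$$S_{n,m}=\int(\widehat C_{n,m}-\widehat C_{n,m}^\top)^2\,d\widehat C_n,\qquad S_{C,m}=\int(B_mD_C)^2\,dC .$$

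We use the multiplier bootstrap of Lyu and Belalia. Fix $H\ge1$ and let the $\xi_i^{(h)}$, $h\le H$, be independent standard exponential variables. Define
$$\overline{\mathbb C}^{(h)}(u,v)=n^{-1/2}\sum_{i=1}^n(\xi_i^{(h)}-\bar\xi^{(h)})\,\mathbb I(\widehat U_i\le u,\widehat V_i\le v),\qquad\overline{\mathbb B}^{(h)}=B_m\overline{\mathbb C}^{(h)},$$
$$\mathbb B^{(h)}(u,v)=\overline{\mathbb B}^{(h)}(u,v)-\partial_u\widehat C_{n,m}(u,v)\,\overline{\mathbb B}^{(h)}(u,1)-\partial_v\widehat C_{n,m}(u,v)\,\overline{\mathbb B}^{(h)}(1,v),$$
and $nS^{(h)}_{n,m}=\int(\mathbb B^{(h)}-\mathbb B^{(h)\top})^2\,d\widehat C_n$. The test of nominal level $\nu\in(0,1)$ rejects when $H^{-1}\sum_h\mathbb I(S_{n,m}^{(h)}\ge S_{n,m})\le\nu$.

Let $\pi_n(C)$ be its rejection probability. The test is *consistent* against $C$ if $\pi_n(C)\to1$. When the statistic and its replicates have independent, identical, continuous limit laws, the rejection probability tends to
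$$\nu_H=\frac{\lfloor\nu H\rfloor+1}{H+1}<1 .$$

The unsmoothed statistic $S_n$ of Genest et al. (2012) and its replicates are obtained by omitting $B_m$ and estimating the derivatives by central differences with a step of order $n^{-1/2}$. Those authors antisymmetrize before applying the derivative correction. Theorem 1 holds for either order of these operations.

Three standard facts are used throughout.

- $D_C$ and $B_mD_C$ are 1-Lipschitz in each variable.
- If $f$ is 1-Lipschitz in each variable, then $\|B_mf-f\|_\infty\le m^{-1/2}$.
- If a bounded $f$ vanishes on a fixed neighbourhood of $z$, then $B_mf$ and its derivatives of any fixed order are $O(e^{-cm})$ at $z$.

The letters $c$ and $K$ denote positive constants.

### 2.2 Asymmetry that vanishes on the support

Let $C^*$ be the copula of $(U,V)$, where $U$ is uniform and
$$V=\begin{cases}2/3-U,&U<1/3,\\4/3-U,&1/3\le U<2/3,\\U-2/3,&U\ge2/3.\end{cases}$$

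**Theorem 1.** *One has $T_{C^*}=1/3$ and $S_{C^*}=0$. Under $C^*$, $nS_n=O_P(n^{-1/2})$ and the multiplier P-value of $S_n$ tends to one in probability. In particular, the power tends to zero.*

Such examples must have conditional atoms. Let $\mathcal K_C(u,\cdot)$ be the conditional law of $V$ given $U=u$, and put
$$f(u,v)=\mathcal K_C(u,[0,v])-\mathcal K_{C^\top}(u,[0,v]),\qquad\text{so that}\quad D_C(u,v)=\int_0^uf(s,v)\,ds .$$

**Proposition 1.** *Suppose that $S_C=0$ and that, for almost every $u$, $f(u,\cdot)$ has no upward jump. Then $C$ is symmetric.*

**Remark 1.** An upward jump of $f(u,\cdot)$ is an atom of $\mathcal K_C(u,\cdot)$. Hence $S_C>0$ for every asymmetric copula that is absolutely continuous or has $\partial_uC$ continuous on $(0,1)\times[0,1]$. This supplies the positivity needed in Theorem 3 of Lyu and Belalia (2022).

## 3 Asymptotic power of the Bernstein test

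### 3.1 Fixed alternatives

Call $C$ *rectifiable* if there are countably many Borel functions $\gamma_k$, each differentiable almost everywhere, such that for almost every $u$ all atoms of $\mathcal K_C(u,\cdot)$ are among the points $\gamma_k(u)$. This class contains the copulas of Remark 1, shuffles such as $C^*$, Marshall–Olkin copulas, and countable mixtures of these.

**Theorem 2.** *If $C$ is asymmetric and rectifiable, then $\liminf_{m\to\infty}mS_{C,m}>0$. For orders $m\to\infty$ with $m\le n$, the test is consistent against all asymmetric rectifiable copulas if and only if $m=o(n)$.*

The reason is that, when $S_C=0$, the function $D_C$ has a kink along part of the support. Smoothing turns the kink into a bias of order $m^{-1/2}$. Since Proposition 1 provides atoms without any regularity condition, one might expect rectifiability to be a technical assumption. The next theorem shows that it is not.

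**Theorem 3.** *There is a sequence $m\to\infty$ with $m=o(n)$ such that, for every $\varepsilon>0$, some asymmetric copula $C$ satisfies*
$$\liminf_{k\to\infty}kS_{C,k}=0\qquad\text{and}\qquad\liminf_{n\to\infty}\pi_n(C)\le\nu_H+\varepsilon .$$

### 3.2 Uniform power

The following result covers the whole range $m=cn^\alpha$, $3/4<\alpha<1$, proposed by Lyu and Belalia for their bootstrap.

**Theorem 4.** *Let $cn^\alpha\le m\le n$ for some $c,\alpha>0$. For every $\varepsilon>0$ there are $t>0$ and copulas $C_n$ with polynomial densities such that $T_{C_n}\ge t$ for all large $n$ and*
$$\limsup_{n\to\infty}\pi_n(C_n)\le\nu_H+\varepsilon .$$

**Remark 2.** When $m\to\infty$, the Kolmogorov–Smirnov statistic $\|\widehat C_{n,m}-\widehat C_{n,m}^\top\|_\infty$ converges in probability to $T_C$ uniformly over all copulas. The alternatives in Theorem 4 are therefore easy to detect by other means.

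### 3.3 A reduction

For a continuous, compactly supported function $D$ whose mixed derivative $\sigma_D=\partial_u\partial_vD$ is a finite signed measure, set
$$\Psi_m(D)=\int(B_mD)^2\,d|\sigma_D| .$$
Let $\mathcal D$ consist of such functions that satisfy $D^\top=-D$, vanish outside $[0.4,0.6]^2$, and for which both margins of $|\sigma_D|$ have densities at most 2.

For $D\in\mathcal D$, the measure $\sigma_D$ has zero margins and $(\sigma_D^+)^\top=\sigma_D^-$. Thus both margins of $\sigma_D^+$ have the same density $r\le1$. Adding the mass $\{1-r(t)\}\,dt$ on the diagonal to $\sigma_D^+$ gives a copula $E_D$ with $E_D-E_D^\top=D$.

Fix a continuous $\kappa$ on $[0,1]$ with $|\kappa|\le1$, $\int\kappa=0$, $\kappa=0$ on $[0,1/6]$ and $\kappa=1$ on $[1/3,2/3]$. Let $C_0$ be the copula with density $1-\kappa(u)\kappa(v)$. It is symmetric and has no mass in $[1/3,2/3]^2$.

**Proposition 2.** *Let $n$ run through a sequence along which $m\le n$ and $m/\log n\to\infty$. Suppose that $D_n\in\mathcal D$ and $n\Psi_m(D_n)=O(1)$. For every $\varepsilon>0$ there is $\lambda\in(0,1)$ such that, along this sequence,*
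$$\limsup\pi_n\{(1-\lambda)C_0+\lambda E_{D_n}\}\le\nu_H+\varepsilon .$$

It therefore suffices to construct functions with small $\Psi_m$. Our building blocks are solutions of $\partial_u\partial_vD=0$ that vanish on the boundary of a polygon. Their existence is the classical non-uniqueness in the Dirichlet problem for the vibrating string (Bourgin and Duffin, 1939). The use of ever finer oscillations in the proof of Theorem 3 is in the spirit of convex integration (see Müller and Šverák, 2003), although no result of that theory is needed.

## 4 Final remarks

Bernstein smoothing with $m\to\infty$ and $m=o(n)$ gives the test power against rectifiable alternatives that the unsmoothed test misses completely. These conditions on $m$ do not guarantee consistency against every alternative, and no polynomial order up to $n$ gives uniform consistency. It is thus advisable to report $S_{n,m}$ together with a statistic that inspects the whole square.

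One question is left open. The ratio $m/n$ in Theorem 3 may tend to zero very slowly. We do not know whether a single fixed copula can escape the test when $m=cn^\alpha$ with $\alpha<1$. By Theorem 2, such a copula could not be rectifiable.

## Appendix A. Proof of Theorem 1

Let $p_1,p_2,p_3$ be the sample proportions of the three branches, and let $\delta=\max|p_j-p_k|=O_P(n^{-1/2})$. Let $A$ be the shuffle supported by the segments
$$\begin{aligned}L_1&:\ u+v=p_1+p_3,&&0\le u\le p_1,\\L_2&:\ u+v=1+p_1,&&p_1\le u\le p_1+p_2,\\L_3&:\ v=u-p_1-p_2,&&p_1+p_2\le u\le1 .\end{aligned}$$
The rank pairs lie within $1/n$ of these segments, and $\|\widehat C_n-A\|_\infty=O(1/n)$. Direct computation gives the following.

- On $L_1$, $A(u,v)=0$. Also $A(v,u)=0$ if $u\le p_3$ and $v\le p_1+p_2$.
- On $L_2$, $A(u,v)=p_1$. Also $A(v,u)=(u-p_3)+(v-p_1-p_2)=p_1$ if $p_3\le u\le p_1+p_3$ and $v\ge p_1+p_2$.
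- On $L_3$, $A(u,v)=v$. Also $A(v,u)=v$ if $v\le p_1$ and $u\ge p_1+p_3$.

Taking $p_j=1/3$ gives $S_{C^*}=0$. Furthermore, $C^*(1/3,2/3)=1/3$ and $C^*(2/3,1/3)=0$.

In general the side conditions fail only within $O(\delta)$ of the endpoints of the segments. There $|A-A^\top|=O(\delta)$ by the Lipschitz property. Hence $S_n=O\{(\delta+1/n)^3+n^{-2}\}=O_P(n^{-3/2})$.

Write the antisymmetrized replicate process as $n^{-1/2}\sum_i(\xi_i-\bar\xi)\psi_i(u,v)$, where the $\psi_i$ are uniformly bounded. Let $\mathcal I=\{k:\widehat U_k\in[1/9,2/9]\}$ and $w_i=n^{-1}\sum_{k\in\mathcal I}\psi_i(\widehat U_k,\widehat V_k)$.

Near the rank pairs indexed by $\mathcal I$, one has $A=(u+v-p_1-p_3)_+$. The estimated derivative in $v$ at these pairs is therefore $1/2+o(1)$. Their second coordinates lie within $o_P(1)$ of $[4/9,5/9]$. With probability tending to one, the following hold for either form of the bootstrap.

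- If $\widehat U_i,\widehat V_i>0.6$, all indicators entering $w_i$ vanish, so $w_i=0$.
- If $\widehat U_i>0.6$ and $0.25<\widehat V_i<0.3$, only $\mathbb I(\widehat V_i\le v)$ is nonzero, so $w_i=-1/18+o(1)$.

Each group contains a positive limiting fraction of the sample. The empirical variance of the $w_i$ is thus bounded away from zero. By Lindeberg's theorem, $n^{-1/2}\sum_i(\xi_i-\bar\xi)w_i$ is conditionally asymptotically normal with that variance. Its square is at most $nS_n^{(h)}$ by the Cauchy–Schwarz inequality. Since $nS_n\to0$ in probability, $\mathbb P(S_n^{(h)}\ge S_n)\to1$. ∎

## Appendix B. Proof of Proposition 1

Write $D=D_C$. Let $Z$ be the set where $D=0$ and $\partial_uD$ exists and is nonzero. It is covered by the sets
$$Z_k=\{(u,v):D(u,v)=0,\ |D(s,v)|\ge|s-u|/k\text{ whenever }|s-u|\le1/k\}.$$
If $(u,v),(u',v')\in Z_k$ and $|u-u'|\le1/k$, then
$$|u-u'|/k\le|D(u',v)-D(u',v')|\le|v-v'| .$$
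So $Z$ is covered by countably many Lipschitz graphs $u=g(v)$. By Banach's indicatrix theorem (Saks, 1937), almost every value of a Lipschitz function on an interval has finitely many preimages. Hence almost every vertical line meets $Z$ in a countable set.

Almost every $u$ is a Lebesgue point of $\mathcal K_C(\cdot,[0,q])$ and $\mathcal K_{C^\top}(\cdot,[0,q])$ for all rational $q$. For such $u$, monotonicity in $v$ gives $\partial_uD(u,v)=f(u,v)$ whenever $v$ is an atom of neither kernel. Since $S_C=0$, for almost every $u$ the measure $\mathcal K_C(u,\cdot)$ is carried by $\{v:D(u,v)=0\}$. Consequently, for almost every $u$, its restriction to $\{v:f(u,v)\ne0\}$ is carried by a countable set.

Fix such a $u$ for which $F=f(u,\cdot)$ has no upward jump. Suppose that $F\ne0$ on $(v_1,v_2)$. Then $\mathcal K_C(u,\cdot)$ is purely atomic on $(v_1,v_2]$. Thus $F(v_2)-F(v_1)$ is at most a sum of jumps of $F$, and
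$$F(v_2)\le F(v_1).\tag{1}$$
Recall that $F$ is right-continuous, with $F(0)\le F(0-)=0$ and $F(1)=0$.

If $F(v_0)>0$, put $v_1=\sup\{v\le v_0:F(v)\le0\}$. As there is no upward jump, $F(v_1)\le0$, which contradicts (1) on $(v_1,v_0)$. If $F(v_0)<0$, put $v_2=\inf\{v\ge v_0:F(v)\ge0\}$. Then $F(v_2)\ge0$, which contradicts (1) on $(v_0,v_2)$. Hence $f(u,\cdot)=0$ for almost every $u$, and $D=0$. ∎

## Appendix C. Proof of Proposition 2

Take any $\lambda_n\to0$ and put $C_n=(1-\lambda_n)C_0+\lambda_nE_{D_n}$. We show that $\pi_n(C_n)\to\nu_H$ along every subsequence. This suffices: if the conclusion failed for every $\lambda=1/k$, a diagonal choice would contradict it.

The function $B_mD_n$ vanishes on the diagonal and is exponentially small on the support of $C_0$. Therefore
$$nS_{C_n,m}\le n\lambda_n^2\{\Psi_m(D_n)+Ke^{-cm}\}\to0 .\tag{2}$$

Let $G_n$ be the empirical distribution function of the $(U_i,V_i)$, and let $\mathbb G_n=\sqrt n(G_n-C_n)$. Define $\mathbb G_n^{(h)}$ like $\overline{\mathbb C}^{(h)}$, with $(U_i,V_i)$ in place of the ranks. Quadrants form a VC class and $C_n\to C_0$ uniformly. The central limit theorem under sequences (van der Vaart and Wellner, 1996, Section 2.8.3) shows that these $H+1$ processes converge jointly to independent $C_0$-Brownian bridges.

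Put $\tau_n(u,v)=(U_{(\lfloor nu\rfloor)},V_{(\lfloor nv\rfloor)})$, with $U_{(0)}=V_{(0)}=0$. Then $\widehat C_n=G_n\circ\tau_n$ and $\overline{\mathbb C}^{(h)}=\mathbb G_n^{(h)}\circ\tau_n$. Also, uniformly,
$$\sqrt n\{\tau_n(u,v)-(u,v)\}=-(\mathbb G_n(u,1),\mathbb G_n(1,v))+o_P(1).$$
The copula $C_0$ is continuously differentiable, and $C_n-C_0$ is $\lambda_n$-Lipschitz in each variable. It follows that, uniformly,
$$\mathbb C_n:=\sqrt n(\widehat C_n-C_n)=\mathbb G_n-\partial_uC_0\,\mathbb G_n(u,1)-\partial_vC_0\,\mathbb G_n(1,v)+o_P(1).$$
All these processes have continuous limits, so applying $B_m$ changes them by $o_P(1)$.

Next,
$$\partial_u\widehat C_{n,m}=\partial_uB_mC_0+O(\lambda_n)+n^{-1/2}\partial_uB_m\mathbb C_n .$$
The first term tends uniformly to $\partial_uC_0$. One has $\sum_kP'_{m,k}=0$ and $\sum_k(P'_{m,k})^2/P_{m,k}=m/\{u(1-u)\}$. By the Cauchy–Schwarz inequality, the square of the last term at $z=(u,v)$ is at most
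$$\frac{m}{nu(1-u)}\,B_m[\{\mathbb C_n-\mathbb C_n(z)\}^2](z).$$
This is $o_P(1)$ uniformly for $u$ in compact subsets of $(0,1)$. The remaining values of $u$ do not affect the limit of $\mathbb B^{(h)}$, because $0\le\partial_u\widehat C_{n,m}\le2$ when $m\le n$, and the limit of $\overline{\mathbb B}^{(h)}(u,1)$ is continuous and vanishes at $u=0,1$. The same holds in $v$. Thus $B_m\mathbb C_n,\mathbb B^{(1)},\dots,\mathbb B^{(H)}$ converge jointly to independent copies of a continuous Gaussian process $\mathbb B$.

Now
$$\sqrt n(\widehat C_{n,m}-\widehat C_{n,m}^\top)=B_m(\mathbb C_n-\mathbb C_n^\top)+\sqrt nB_mD_{C_n}.$$
The $L^2(\widehat C_n)$ norm of the last term is at most $\{\sum_iB_mD_{C_n}(U_i,V_i)^2\}^{1/2}+O_P(\lambda_n)$, which is $o_P(1)$ by (2). Hence $nS_{n,m}$ and its replicates converge to independent copies of $\int(\mathbb B-\mathbb B^\top)^2\,dC_0$.

This Gaussian quadratic form has a continuous law unless it is zero. For $0<u<v<1/6$, the variance of $(\mathbb B-\mathbb B^\top)(u,v)$ is that of
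$$\mathbb I(U\le u,V\le v)-\mathbb I(U\le v,V\le u)+g_1(U)+g_2(V)$$
for certain functions $g_1,g_2$. It is positive, because $C_0$ has density one on $[0,1/6]^2$ and the difference of indicators is not additive there. So $\pi_n(C_n)\to\nu_H$. ∎

## Appendix D. Proof of Theorem 2

**The population bound.** Write $D=D_C$. Since $S_{C,m}\to S_C$, we may assume $S_C=0$. For $\gamma$ among the $\gamma_k$, put
$$f^+(u)=f(u,\gamma(u)),\qquad f^-(u)=f(u,\gamma(u)-),\qquad J=f^+-f^- .$$
By Proposition 1, some $\gamma$ has $J>0$ on a set of positive measure. There $\mathcal K_C(u,\{\gamma(u)\})\ge J(u)$, so $D(u,\gamma(u))=0$ for almost all such $u$.

The image of $\{\gamma'=0\}$ under $\gamma$ is null (Saks, 1937), and $V$ is uniform. Hence also $\gamma'(u)\ne0$ and $0<\gamma(u)<1$ for almost all such $u$. By the theorems of Lusin and Egorov, there is a set $E\subset(0,1)$ of positive measure on which these properties hold, $f^\pm$ are continuous, and $f(s,\gamma(s)\pm t)\to f^\pm(s)$ uniformly as $t\downarrow0$.

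Let $u\in E$ be a density point of $E$, and put $v=\gamma(u)$ and $g=\gamma'(u)$. Fix $(x,y)$ and let $\varrho\downarrow0$. The point $(u+\varrho y/g,v+\varrho y)$ is within $o(\varrho)$ of a zero of $D$, so
$$\varrho^{-1}D(u+\varrho x,v+\varrho y)=\int_{y/g}^xf(u+\varrho s,v+\varrho y)\,ds+o(1).$$
The integrand is bounded. It converges in measure to $f^+(u)$ where $y>gs$, and to $f^-(u)$ where $y<gs$. With $w=x-y/g$, the limit is therefore
$$\tfrac12\{f^+(u)+f^-(u)\}\,w-\tfrac12\operatorname{sign}(g)J(u)\,|w| .$$
The rescaled functions are uniformly Lipschitz, so the convergence is locally uniform. Take $\varrho=m^{-1/2}$. The central limit theorem and uniform integrability give
$$m\{B_mD(u,v)\}^2\to\frac{J(u)^2}{2\pi}\Big\{u(1-u)+\frac{v(1-v)}{g^2}\Big\}>0 .$$
Since $S_{C,m}\ge\int_EJ(u)\{B_mD(u,\gamma(u))\}^2\,du$, Fatou's lemma proves the first assertion.

**Sufficiency.** For every copula, $\|\widehat C_n-C\|_\infty$ and $\max_i(|\widehat U_i-U_i|+|\widehat V_i-V_i|)$ are $O_P(n^{-1/2})$. Hence
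$$\sqrt{nS_{n,m}}=\Big\{\sum_iB_mD(U_i,V_i)^2\Big\}^{1/2}+O_P(1).$$
This diverges if $S_C>0$. If $S_C=0$, the variables $mB_mD(U_i,V_i)^2$ lie in $[0,1]$. By Chebyshev's inequality the sum equals $(n/m)\{mS_{C,m}+o_P(1)\}$, which diverges when $m=o(n)$.

The estimated derivatives lie in $[0,2]$, so the conditional mean of $nS_{n,m}^{(h)}$ is bounded by a constant. Thus $\pi_n(C)\to1$.

**Necessity.** Let
$$\tau(u,v)=(0.02-|u-0.45|-|v-0.55|)_+,\qquad D=\tau-\tau^\top.\tag{3}$$
Then $D\in\mathcal D$, and $D$ vanishes on the support of $\sigma_D$. Hence $\Psi_m(D)\le2/m$. If $m\ge cn$ along a subsequence, Proposition 2 gives an asymmetric rectifiable copula against which the test is not consistent. ∎

## Appendix E. Proof of Theorem 3

Let $O=(0.41,0.49)\times(0.51,0.59)$. We consider continuous functions $P$ that are affine on each of finitely many polygons and compactly supported in $O$. The measure $\sigma_P$ is carried by edges that are parallel to neither axis. Its density with respect to $du$ on such an edge is the upward jump of $\partial_uP$. Write $[\nabla P]$ for the jump of the gradient.

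Call $P$ *blind* if it vanishes on the support of $\sigma_P$. Call a blind $P$ *one-sided* if, near all but finitely many points of that support, it vanishes identically on one side of the edge.

**Lemma 1.** *Let $P$ be one-sided, with $|\partial_uP|,|\partial_vP|\le1$, and let $\varepsilon>0$. There is a blind $P'$ with the following properties.*

*(a) $\|P'-P\|_\infty\le\varepsilon$, and the margins of $|\sigma_{P'}|$ are at most $1+\varepsilon$ times those of $|\sigma_P|$.*

*(b) $\int|[\nabla P']|^2\,d|\sigma_{P'}|\le\varepsilon$.*

*(c) $P'$ is a uniform limit of one-sided functions $P'_\delta$ such that $|\sigma_{P'_\delta}|$ and $|\sigma_{P'}|$ have the same margins.*

*Proof.* Leave untouched small neighbourhoods of the vertices, of arbitrarily small total mass. The remaining segments have disjoint thin neighbourhoods and can be treated separately. Up to the sign of $P$, near one of them
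$$P=(x+y)_+,\qquad x=c_1(u-u_0),\quad y=c_2(v-v_0),\quad0<|c_1|,|c_2|\le1 .$$
We work in the coordinates $(x,y)$, call $(x+y)_+$ the *root*, and measure lengths along the $x$-axis. Returning to $(u,v)$ preserves absolute masses and does not increase gradient jumps. Let $\beta=1/M$, with $M$ a large integer. All coordinates chosen below are rational.

*Step 1: tents.* A tent with height $\eta$, upper slope $a$ and lower slope $b$ is a translate of
$$\{\eta-\rho(x)-\rho(y)\}_+,\qquad\rho(t)=\max(at,-bt).$$
Its support is a trapezoid. The upper and lower sides are parallel to $x+y=0$ and have lengths $\eta/a$ and $\eta/b$. The mixed derivative puts mass $\eta$ on each of these sides and $-\eta$ on each of the two slanted sides. It has zero margins.

We shall add tents and negatives of tents, with non-overlapping supports, inside $\{x+y\le0\}$. The sum is then automatically blind.

First add a row of small disjoint tents with $a=b=\beta$, called *seeds*. Their upper sides lie on a line extremely close to $x+y=0$ and face all but an arbitrarily small part of the segment. The negative mass of the seeds has marginal densities at most $2\beta$.

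A *gap of type $k$* is a thin rectangle in a strip $s\le x+y\le s+w$ on which the current function vanishes, and such that the function equals
$$k\beta(x+y-s-w)\ \text{ just above it},\qquad-\beta(x+y-s)\ \text{ just below it}.$$
If the gap has length $\ell$, its two long sides carry mass $(k+1)\beta\ell$. Between each seed and the root there is a gap of type $M$.

*Step 2: filling a gap of type $k\ge2$.* Put $a=(k-1)\beta$ and define $\eta$ by $\eta/a+\eta/\beta=w$. The strip is tiled by the supports of two kinds of functions of height $\eta$, placed alternately:

- negative tents with upper slope $a$ and lower slope $\beta$;
- positive tents with upper slope $\beta$ and lower slope $a$.

Along a common slanted side, two neighbours are given by the same affine function, with gradient $(a,-\beta)$ or $(-\beta,a)$.

Now reduce the height of each positive tent to $\theta\eta$, with $\theta<1$ close to one, and centre its support in the strip. Slide the tents along the strip until each slanted side of a positive tent is again contained in a slanted side of its neighbour. Add as long a chain of this kind as fits in the gap without reaching its ends, beginning and ending with a negative tent. For $\theta$ close to one, tents that are not neighbours are disjoint.

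All the new negative mass is cancelled. On the slanted sides of positive tents and the lower sides of negative tents, the cancellation is exact. On the upper side of a negative tent, mass of density $k\beta-a=\beta$ remains. We call this edge *light*. Its gradient jump has norm $\sqrt2\beta$.

Above each positive tent there is a new gap of type $k$, and below it one of type $k-1$. We shorten them slightly to keep them away from the negative tents. As $\theta\to1$ and $w/\ell\to0$, the total lengths of the light edges, the new gaps of type $k$ and the new gaps of type $k-1$ are asymptotic to
$$\ell/k,\qquad(k-1)\ell/k,\qquad\ell/k .$$
The corresponding masses add up to
$$\frac{\beta\ell}k+\frac{(k+1)(k-1)\beta\ell}k+\beta\ell=(k+1)\beta\ell .$$
The mass in the old gap stays positive and its total is conserved. Hence the mass left on all other edges is an arbitrarily small fraction of it, while a fraction close to $1/\{k(k+1)\}$ has moved to light edges. The new gaps have width-to-length ratio $O_M(1-\theta)$.

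*Step 3: iteration.* Fill all gaps of type at least 2, and repeat this for $R$ rounds. Each round multiplies the mass of such gaps by at most $1-1/\{2M(M+1)\}$. Choose $R$ large, then $\theta$ close to one and the initial gaps thin. Apart from an arbitrarily small mass, all mass then lies on light edges, on gaps of type 1 or on seeds. On these the gradient jump has norm at most $\sqrt2\beta$, and elsewhere it is bounded. This gives (b) for large $M$.

The only negative mass is that of the seeds, and every added function has a mixed derivative with zero margins. From $|\sigma|=\sigma+2\sigma^-$, the margins of $|\sigma|$ grow by a factor of at most $1+4\beta$. Small seeds therefore give (a).

*Step 4: restoring one-sidedness.* Each tent added in Steps 2 and 3 has the form $\min(0,\max_i\phi_i)$ or $\max(0,\min_i\phi_i)$. Its four side functions $\phi_i$ are affine, with coefficients of $x$ and $y$ in $\{a,-\beta\}$.

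Let $\delta$ be small and such that all vertices lie in $\delta\mathbb Z^2$. Put
$$\Lambda_a(t)=\int_0^t\mathbb I(\{s/\delta\}<a)\,ds,$$
where $\{\cdot\}$ is the fractional part. In every such side function, replace $ax$ by $\Lambda_a(x)$ and $ay$ by $-\Lambda_a(-y)$. Keep the terms $-\beta x$ and $-\beta y$, the seeds and the root. This defines $P'_\delta$.

A modified tent is still of the form $\pm\{\eta-\rho_1(x)-\rho_2(y)\}_+$, where each $\rho_j$ is piecewise linear, nonincreasing and then nonnegative nondecreasing, with minimum zero. Its mixed derivative has zero margins. It is carried by four monotone curves joining the original vertices, with the same signs as before and with density $|\partial_x\phi_i|$ with respect to $dx$.

The tents and their supports change by $O(\delta)$. Thus $P'_\delta\to P'$ uniformly, and supports that were disjoint remain so. There are three kinds of contact to check.

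- *Slanted contacts.* Both tents have the same modified side function $\phi$. They lie in $\{\phi\le0\}$ and $\{\phi\ge0\}$, and their masses still cancel.
- *Lower contacts.* The common side function is unchanged, with the same conclusion.
- *Upper contacts,* on a line $x+y=s'\in\delta\mathbb Z$. The side functions below and above the line become
$$\Lambda_a(x)-\Lambda_a(s'-y)\qquad\text{and}\qquad\Lambda_{a+\beta}(x)-\Lambda_{a+\beta}(s'-y).$$
This includes the root, since $\Lambda_1(t)=t$. Both functions vanish on the line, which still separates the supports. The net density on the line is $\mathbb I(a\le\{x/\delta\}<a+\beta)\ge0$. Wherever it is positive, the lower function vanishes locally, apart from finitely many points.

So $P'_\delta$ is blind. At each contact, either the mass is zero or one side is flat. Any other edge carrying mass borders only one support. Hence $P'_\delta$ is one-sided. Its negative mass is again exactly that of the seeds, which gives (c). ∎

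*Proof of Theorem 3.* We use two observations.

First, let $P'$ be blind, and let $z$ be a point of the support of $\sigma_{P'}$ other than a vertex. Near $z$, $P'$ is an affine function vanishing at $z$, plus or minus $\frac12|[\nabla P']\cdot(\,\cdot-z)|$. Since $B_m$ reproduces affine functions, $\limsup\sqrt m|B_mP'(z)|\le|[\nabla P']|$. Moreover, $\sqrt mB_mP'$ is bounded on the support of $\sigma_{P'}$. Hence
$$\limsup_{m\to\infty}m\Psi_m(P')\le\int|[\nabla P']|^2\,d|\sigma_{P'}| .\tag{4}$$

Second, suppose that $Q_k\to Q$ uniformly and that the total masses $\|\sigma_{Q_k}\|$ of $|\sigma_{Q_k}|$ are bounded. Every weak limit of $|\sigma_{Q_k}|$ dominates $|\sigma_Q|$. So $\Psi_m(Q)\le\liminf\Psi_m(Q_k)$ for each fixed $m$. If also $\limsup\|\sigma_{Q_k}\|\le\|\sigma_Q\|$, that weak limit equals $|\sigma_Q|$, and $\Psi_m(Q_k)\to\Psi_m(Q)$.

Start from $P_0=\tau/2$, with $\tau$ as in (3). We construct one-sided functions $P_j$ and increasing integers $m_j\ge j$ such that the marginal densities of $|\sigma_{P_j}|$ have supremum less than 2 and
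$$\|P_j-P_{j-1}\|_\infty<2^{-j-1}\|P_0\|_\infty,\qquad\Psi_{m_i}(P_j)<\frac1{im_i}\quad(1\le i\le j).\tag{5}$$
The bound on the margins implies $|\partial_uP_j|,|\partial_vP_j|\le1$.

Given $P_{j-1}$, apply Lemma 1 with a small $\varepsilon<1/j$. By (a) and the second observation, $P'$ satisfies the required conditions for $i<j$. By (b) and (4), it satisfies the condition for $i=j$ once $m_j$ is large. By (c) and the second observation, $P_j=P'_\delta$ satisfies all of them for small $\delta$.

By (5), $P_j$ converges uniformly to some $P\ne0$. The marginal densities of $|\sigma_P|$ are at most 2, and $\Psi_{m_j}(P)\le1/(jm_j)$ for all $j$. The projections of $O$ and $O^\top$ are separated. Hence $D=P-P^\top$ is a nonzero member of $\mathcal D$, and
$$\Psi_{m_j}(D)\le\frac4{jm_j}+Ke^{-cm_j}.$$

Put $n_j=jm_j$, and let $m=m_j$ for $n_j\le n<n_{j+1}$. Then $m\to\infty$, $m=o(n)$ and $n_j\Psi_{m_j}(D)=O(1)$. Proposition 2 along $(n_j)$ gives the copula $C$. The inequality in (2) gives $m_jS_{C,m_j}\to0$. ∎

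## Appendix F. Proof of Theorem 4

The first step shows that the bias caused by a kink is smooth along the kink.

**Lemma 2.** *Let $F(u,v)=G(u,v)(s-u-v)_+$, with $G$ smooth on $\mathbb R^2$. For $u,s-u\in[1/3,2/3]$ and every $k\ge0$,*
$$\Big|\frac{d^k}{du^k}B_mF(u,s-u)\Big|\le K_k\|G\|_{C^{k+2}}\,m^{-1/2}.$$

*Proof.* We may assume that $m$ is large. Put $v=s-u$ and $\Phi(i,j)=F(i/m,j/m)$. Let $\Delta_1,\Delta_2$ be the forward differences. Let $\mathbb E_p$ denote expectation under independent binomial laws with parameters $(p,u)$ and $(p,v)$. Conditioning on the last trials gives
$$\frac d{du}\mathbb E_p\Phi=p\,\mathbb E_{p-1}\{(\Delta_1-\Delta_2)\Phi+(v-u)\Delta_1\Delta_2\Phi\}.$$
The $k$th derivative is therefore a combination, with bounded coefficients, of the terms
$$m^b\,\mathbb E_{m-a-b}(\Delta_1\Delta_2)^b\Phi_a,\qquad\Phi_a=\{m(\Delta_1-\Delta_2)\}^a\Phi,\qquad a+b\le k .$$
The function $\Phi_a$ has the same form as $\Phi$, with $s$ replaced by $s-a/m$ and $G$ by a difference quotient of order $a$. For $b=0$ the term is thus $O(m^{-1/2})$.

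For $b\ge1$, use
$$|\Delta_1\Delta_2\Phi_a(i,j)|\le K\{m^{-2}+m^{-1}\mathbb I(|i+j-ms|\le k+2)\},$$
and move the other differences onto the binomial weights $\omega$ by summation by parts. By unimodality, $\|\Delta\omega\|_1=2\max\omega=O(m^{-1/2})$. Writing $\omega$ as a convolution of $r$ binomial laws of comparable size gives $\|\Delta^r\omega\|_1=O(m^{-r/2})$. Also $\|\Delta^r\omega\|_\infty\le\|\Delta^{r+1}\omega\|_1$. The term is therefore at most
$$Km^b\{m^{-2}m^{-(b-1)}+m^{-1}m^{-(b-1)/2}m^{-b/2}\}=O(m^{-1/2}).\qquad∎$$

**Lemma 3.** *For every $N\ge1$ there are $D_m\in\mathcal D$ that converge uniformly to a nonzero function and satisfy $\Psi_m(D_m)=O(m^{-N})$.*

*Proof.* We use nested diamonds, each of which cancels the bias on the boundary of the preceding one. Put $x=u-1/2$, $y=v-1/2$ and $\varrho=m^{-1/2}$. For a small $\ell>0$ and $-1\le j\le N$, let
$$t_j=4(j+2)\ell,\qquad I_j=(t_j-\ell,t_j+\ell).$$
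For $j\ge0$ let $r_j=t_{j-1}+t_j$, and take $\ell$ so small that $r_N<0.1$. The map $t\mapsto r_j-t$ exchanges $I_{j-1}$ and $I_j$.

For $\phi\in C_c^\infty(I_{j-1})$, put $\psi(t)=\phi(t)+\phi(r_j-t)$ and
$$Q_j[\phi](x,y)=\{\psi(|x|)-\psi(|y|)\}\,\mathbb I(|x|+|y|\le r_j).$$
This function is continuous, antisymmetric, and even in each of $x$ and $y$. Its mixed derivative lies on $|x|+|y|=r_j$ and has absolute density $|\psi'(|x|)|$ with respect to $dx$. The operator $B_m$ commutes with the symmetries of the square. It therefore suffices to control the points $(t,r_j-t)$ with $r_j-t\in\operatorname{supp}\phi$.

On a neighbourhood of $\overline I_j\times\overline I_{j-1}$, the following hold.

- $Q_i=0$ for $i\notin\{j,j+1\}$.
- $Q_{j+1}[\phi](x,y)=\phi(x)$.
- $Q_j[\phi](x,y)=(r_j-x-y)_+\int_0^1\phi'\{y+\theta(r_j-x-y)\}\,d\theta$.

Fix $0<\ell_0<\dots<\ell_N<\ell$. We construct functions $\phi_j$, supported within $\ell_j$ of $t_{j-1}$ and bounded in every $C^k$ uniformly in $m$. Let $\phi_0\ne0$ be fixed. Given $\phi_j$ with $j<N$, choose a smooth cutoff $\chi$, supported within $\ell_{j+1}$ of $t_j$ and equal to one near $[t_j-\ell_j,t_j+\ell_j]$. Put
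$$g(t)=\chi(t)\,\varrho^{-1}B_mQ_j[\phi_j](t,r_j-t).$$
By Lemma 2 and the locality of $B_m$, the function $g$ is bounded in every $C^k$.

Let $b_m$ be the univariate Bernstein operator. It satisfies $\|(I-b_m)g\|_{C^k}\le K_km^{-1}\|g\|_{C^{k+2}}$ (Floater, 2005). Define
$$\phi_{j+1}=-\chi\sum_{i=0}^{N-1}(I-b_m)^ig .$$
This function has the required support and bounds. Since $b_m\sum_{i<N}(I-b_m)^i=I-(I-b_m)^N$, locality gives
$$b_m\phi_{j+1}=-g+O(m^{-N})\quad\text{on }[t_j-\ell_j,t_j+\ell_j].\tag{6}$$

Set
$$D_m=c\sum_{j=0}^N\varrho^jQ_j[\phi_j],$$
with $c>0$ so small that $D_m\in\mathcal D$ for all $m$. Then $D_m\to cQ_0[\phi_0]\ne0$. By (6) and the three local identities, $B_mD_m=O(m^{-N})$ on the part of the support of $\sigma_{D_m}$ belonging to the levels $j<N$. Level $N$ has mass $O(\varrho^N)$, and there $B_mD_m=O(\varrho^N)$. Hence $\Psi_m(D_m)=O(m^{-2N}+\varrho^{3N})=O(m^{-N})$. ∎

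*Proof of Theorem 4.* Take $N\ge1/\alpha$ in Lemma 3, so that $n\Psi_m(D_m)=O(1)$. Proposition 2 gives copulas $C_n'=(1-\lambda)C_0+\lambda E_{D_m}$ with the required bound on the power. Their asymmetry $\lambda\|D_m\|_\infty$ has a positive limit.

For fixed $n$, $\pi_n(C)$ is a linear function of the law of the ranks. That law is continuous under uniform convergence of copulas, because ties have probability zero. We may therefore take $C_n=B_{M_n}C_n'$, with $M_n$ so large that the power and the asymmetry each change by at most $1/n$. These copulas have polynomial densities. ∎

## References

Baringhaus, L. and R. Grübel (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

Beare, B. K. and J. Seo (2020). Randomization tests of copula symmetry. *Econometric Theory* 36, 1025–1063.

Bourgin, D. G. and R. Duffin (1939). The Dirichlet problem for the vibrating string equation. *Bull. Amer. Math. Soc.* 45, 851–858.

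Floater, M. S. (2005). On the convergence of derivatives of Bernstein approximation. *J. Approx. Theory* 134, 130–135.

Genest, C., J. Nešlehová and J.-F. Quessy (2012). Tests of symmetry for bivariate copulas. *Ann. Inst. Statist. Math.* 64, 811–834.

Harder, M. and U. Stadtmüller (2017). Testing exchangeability of copulas in arbitrary dimension. *J. Nonparametr. Stat.* 29, 40–60.

Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19, 546–557.

Kiriliouk, A., J. Segers and H. Tsukahara (2021). Resampling procedures with empirical beta copulas. arXiv:1905.12466.

Klement, E. P. and R. Mesiar (2006). How non-symmetric can a copula be? *Comment. Math. Univ. Carolin.* 47, 141–148.

Lyu, G. and M. Belalia (2022). Testing symmetry for bivariate copulas using Bernstein polynomials. arXiv:2202.12787.

Müller, S. and V. Šverák (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* 157, 715–742.

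Nelsen, R. B. (2007). Extremes of nonexchangeability. *Statist. Papers* 48, 329–336.

Saks, S. (1937). *Theory of the Integral*, 2nd ed. Warsaw.

Segers, J., M. Sibuya and H. Tsukahara (2017). The empirical beta copula. *J. Multivariate Anal.* 155, 35–51.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Yanagimoto, T. (1970). On measures of association and a related problem. *Ann. Inst. Statist. Math.* 22, 57–63.
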